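# Minimal Calibration Budgets for Conformal Scores Refitted on Earlier Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

When a conformal score is refitted after each released threshold, a fresh calibration fold per stage preserves validity, but the sample requirements add up. We study how much of this budget every calibrator needs. The data are i.i.d., the scores are arbitrary real-valued functions, the thresholds must be finite, and refits see the calibration data only through earlier thresholds. For $K$ stages, each with marginal miscoverage at most $\varepsilon\le1/2$, we prove that $N$ units suffice if and only if $N+1\ge(K+1)/(2\varepsilon)$. For large $K$ and small $\varepsilon$, this is about half the fresh-fold budget. An optimal rule draws its rank at random from a shrinking window. For unequal levels $\varepsilon_k\le1/2$, the budget depends on their order. We find it exactly for nondecreasing levels, within an additive $1/\varepsilon_K$ for nonincreasing levels, and within a factor of 24 in general. We also find the exact budget for prefix coverage under recursive selection. If refits may instead inspect all earlier folds, whose sizes are fixed in advance, fresh folds are exactly optimal for stagewise coverage.

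## 1 Introduction

Split conformal prediction returns a finite threshold at miscoverage level $\varepsilon$ once it has $\lceil1/\varepsilon\rceil-1$ calibration units. The same units can serve any number of scores fixed in advance. In a multistage decision problem, however, later scores are fitted after earlier thresholds are known. They then depend on the calibration sample, and the usual rank argument no longer applies.

Yang, Liu, Wang and Li (2026) handle this dependence with one fresh fold per stage. Their Propositions 8 and 9 contrast the resulting budget, a *sum* over stages, with the *maximum* that suffices for fixed scores. Their necessary budget applies to their own procedure, and their negative result on adaptive reuse concerns score-blind rank rules facing scores that memorize calibration units. Yet the refits in their experiments use only training data and earlier thresholds. This leaves open what such refits cost under the best possible calibrator.

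We answer this question for arbitrary real-valued scores, finite thresholds and marginal guarantees, with stagewise levels at most $1/2$. Our lower bounds cover randomized calibrators that inspect the whole sample and the whole score function. There are four contributions.

(i) *An exact budget.* At a common level $\varepsilon$, the minimal budget is $\lceil(K+1)/(2\varepsilon)\rceil-1$. The formula extends to all nondecreasing levels (Theorem 1). The equal-level rule is also minimax for every positive integer moment of realized miscoverage (Proposition 1).

(ii) *The effect of order.* When the levels are nonincreasing, the budget is $\frac12\sum_k1/\varepsilon_k$ up to an additive $1/\varepsilon_K$ (Theorem 2). In general, a heaviest-subsequence formula gives it within a constant factor (Theorem 3). Reversing the levels can multiply the budget by a factor of order $\log K$.

(iii) *The effect of selection.* Prefix coverage has an exact budget of maximum type. If a unit stays in the population until its $s$-th failure and $s\le K\le N+1$, the minimax stage error is $s/(N+1)$ within a factor of two (Theorem 4).

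(iv) *When freshness is necessary.* If the learner may inspect earlier folds of fixed sizes, a sum budget is necessary for every calibrator (Proposition 2).

**Table 1.** Minimal calibration sizes for finite thresholds.

| Scores may depend on | Level $\varepsilon\le 1/2$ at each stage | Prefix targets $a_k=1-k\alpha/K$, $0<\alpha<1$ |
|---|---|---|
| Training data only | $\lceil1/\varepsilon\rceil-1$ | $\lceil K/\alpha\rceil-1$ |
| Earlier thresholds | $\lceil(K+1)/(2\varepsilon)\rceil-1$ | $\lceil K/\alpha\rceil-1$ |
| Earlier folds | $K(\lceil1/\varepsilon\rceil-1)$ | between $(1-\alpha)K^2/\alpha$ and $K^2/\alpha$ |

## 2 Problem Setup

Calibration units $Z_1,\dots,Z_N$ and a test unit $Z_0$ are i.i.d. from an unknown law $P$ on an uncountable standard Borel space $\mathcal Z$. Each stage $k=1,\dots,K$ has two steps.

1. The *learner* submits a measurable score $R_k:\mathcal Z\to\mathbb R$. It may use the earlier thresholds $t_1,\dots,t_{k-1}$, independent training data and independent randomness.
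2. The *calibrator* returns $t_k\in\mathbb R$. It may use $Z_1,\dots,Z_N$, the functions $R_1,\dots,R_k$ and its own randomness.

The calibrator knows $K$ and all target levels in advance. All maps are jointly measurable when the scores range over a Borel-parametrized family.

The test unit *fails* stage $k$ on the event $F_k=\{R_k(Z_0)>t_k\}$, and *passes* otherwise. An *instance* is a pair consisting of $P$ and a learner. For levels $\varepsilon_k\in(0,1/2]$, let $N^*(\varepsilon_{1:K})$ be the least $N$ for which some calibrator satisfies

$$\mathbb P(F_k)\le\varepsilon_k,\qquad k=1,\dots,K,\tag{1}$$

on every instance. The probability averages over all data and randomization. We write $q_k$ for the *realized miscoverage*, the probability of $F_k$ given everything except the test unit.

Guarantee (1) is the one needed when any unit may be relevant at any stage. Under recursive selection, a unit leaves at its first failure. The target of Yang et al. is then the prefix guarantee

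$$\mathbb P(E_k)\ge a_k,\qquad E_k=F_1^c\cap\dots\cap F_k^c,\qquad k=1,\dots,K.\tag{2}$$

## 3 Method

Give each unit an independent uniform tie-breaker. At stage $k$, order the units by decreasing score, using the tie-breakers when scores are equal. A unit *precedes* another if it comes earlier in this order.

A *random-rank rule* is specified by nonincreasing probability mass functions $\pi_k$ on $\{1,\dots,N-k+1\}$. At stage $k$ it draws $r_k\sim\pi_k$ independently and selects the $r_k$-th remaining calibration unit. It releases that unit's score as $t_k$ and discards that unit alone.

The *shrinking-window rule* takes

$$r_k\sim\mathrm{Uniform}\{1,\dots,K-k+1\}.\tag{3}$$

If the score never changes, this rule releases the $K$ largest scores in random order. For atomless scores, each stage then has miscoverage $(K+1)/(2(N+1))$. We show that no refitting can increase this value.

## 4 Theory

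### 4.1 Exact Budgets

The next two lemmas supply the upper and lower bounds. All proofs are in Appendix A.

**Lemma 1 (Cost of a random rank).** *For every random-rank rule, every instance and all $0\le b<k\le K$,*

$$(N+1)\,\mathbb P(F_k)\le b+\mathbb E[r_k]\prod_{j=b+1}^{k-1}\bigl(1+\pi_j(1)\bigr).$$

For (3) with $b=0$, the right side telescopes to $(K+1)/2$.

A *random instance* is an instance drawn before the data. Any bound on a probability or expectation that holds on every instance also holds on a random one.

**Lemma 2 (Pass count).** *For every calibrator and $\eta>0$, there are a random instance with atomless score laws and a variable $D$, uniform on $\{0,\dots,N\}$, such that the test unit passes at most $D$ stages with probability at least $1-\eta$.*

The reason is that a finite threshold either fails almost the whole population or exposes a calibration unit. The learner can then make that unit useless at all later stages.

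**Theorem 1 (Nondecreasing levels).** *If $0<\varepsilon_1\le\dots\le\varepsilon_K\le1/2$, then*

$$N^*(\varepsilon_{1:K})=\left\lceil\max_{k\le K}\frac{k(k+1)}{2(\varepsilon_1+\dots+\varepsilon_k)}\right\rceil-1.$$

*For a common level $\varepsilon$ this is $\lceil(K+1)/(2\varepsilon)\rceil-1$, and the shrinking-window rule attains it.*

For $K=20$ and $\varepsilon=0.05$, fresh folds use 380 units. The shrinking window uses 209, and no calibrator is valid with 208.

The optimality of (3) extends beyond the mean.

**Proposition 1 (All moments).** *For $K\le N$ and every integer $\nu\ge1$,*

$$\inf_{\text{calibrators}}\ \sup_{\text{instances}}\ \max_{k\le K}\mathbb E[q_k^\nu]=\frac1{\nu+1}\binom{K+\nu}{\nu}\Big/\binom{N+\nu}{\nu}.$$

*The shrinking-window rule attains the infimum for all $\nu$ simultaneously.*

These are the moments of the equal mixture of the laws $\mathrm{Beta}(r,N+1-r)$, $r=1,\dots,K$.

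**Remark 1 (Abstention).** Rare infinite thresholds save little. Suppose each $t_k$ may equal $+\infty$ with probability at most $\zeta$, and the common level satisfies $2\varepsilon\le1-\zeta$. Then (1) still requires $N\ge(1-\zeta)^2K/(2\varepsilon)$.

### 4.2 Order of the Levels

Theorem 1 covers the case in which strict stages come first. When they come last, the costs of the stages add.

**Theorem 2 (Nonincreasing levels).** *If $1/2\ge\varepsilon_1\ge\dots\ge\varepsilon_K>0$, then*

$$\frac12\sum_{k=1}^K\frac1{\varepsilon_k}\le N^*(\varepsilon_{1:K})\le\frac12\sum_{k=1}^K\frac1{\varepsilon_k}+\frac1{\varepsilon_K}.$$

For example, the levels $\varepsilon_k=k/(2K)$ need exactly $2K-1$ units. In reverse order they need $K\log K+O(K)$. Fresh folds have the same cost in both orders.

For arbitrary levels, define

$$W=\max_{S\subseteq\{1,\dots,K\}}\ \sum_{k\in S}\frac1{\max\{\varepsilon_j:j\in S,\ j\ge k\}}.$$

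In words, choose a subsequence, raise its levels just enough to make them nonincreasing, and add the reciprocals. For nonincreasing levels $W=\sum_k1/\varepsilon_k$. For nondecreasing levels $W=\max_k k/\varepsilon_k$.

**Theorem 3 (Arbitrary levels).** *For all $\varepsilon_1,\dots,\varepsilon_K\in(0,1/2]$,*

$$W/2\le N^*(\varepsilon_{1:K})\le12\,W.$$

### 4.3 Recursive Selection

The budgets above grow with $K$ because a unit can fail repeatedly. Removing failed units limits this growth.

**Theorem 4 (Selected populations).**

*(a) For $1>a_1\ge\dots\ge a_K>0$, some calibrator satisfies (2) on every instance if and only if*

$$N+1\ge\max_{k\le K}\frac{k}{1-a_k}.$$

*(b) Let $1\le s\le K$, and let $L_k$ be the event that the test unit fails fewer than $s$ of the stages before $k$. If $K\le N+1$, then*

$$\frac{s}{N+1}\Bigl(1-\frac{s-1}{2K}\Bigr)\le\inf_{\text{calibrators}}\ \sup_{\text{instances}}\ \max_{k\le K}\mathbb P(L_k\cap F_k)\le\frac{s}{N+1}.$$

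*The upper bound holds for every $K$.*

The lower bound in (b) is attained at $s=1$ and, by Proposition 1, at $s=K\le N$. The ratio of the two bounds tends to one as $K/s\to\infty$.

### 4.4 Refits That See the Data

In the *fold model*, the sample arrives in folds of fixed sizes $N_1,\dots,N_K$. The score $R_k$ may also depend on folds $1,\dots,k-1$, as in the predictability condition of Yang et al. The calibrator may use folds $1,\dots,k$ in any way, and its thresholds are again finite.

**Proposition 2 (Necessity of fresh data).** *In the fold model:*

*(a) Guarantee (1) is attainable on every instance if and only if $N_k+1\ge1/\varepsilon_k$ for all $k$.*

*(b) If $\mathbb P(E_K)\ge a_K\in(0,1)$ on every instance, then $a_K\le\prod_kN_k/(N_k+1)$. Hence $\sum_kN_k\ge K^2a_K/(1-a_K)$.*

These results give the last two rows of Table 1. The upper bound in the last cell uses fold maxima and a union bound. In the first row, the sample maximum suffices, and the first stage alone gives necessity.

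## 5 Related Work

Removing extreme observations in sequence goes back to the statistically equivalent blocks of Tukey (1947). Fraser (1951) and Kemperman (1956) allow later ordering functions to depend on earlier cut points. For atomless scores, the sufficiency in Theorem 4(a) follows from their work; our contribution there is necessity. Their construction also gives (1) at a common level with $\lceil K/\varepsilon\rceil-1$ units, which Theorem 1 nearly halves for large $K$. COINS (Li et al., 2026) develops sequential exclusion for conformal prediction and characterizes nested, calibration-symmetric prediction sequences that are valid at every stage. Yang et al. (2026) posed the comparison of budgets studied here.

Our protocol is an instance of adaptive data analysis (Dwork et al., 2015). For scores with a finite range, Feldman and Steinke (2017) and Blanc (2023) answer $K$ adaptive approximate-median queries with about $\sqrt K$ units, up to factors logarithmic in $K$ and the range size. Our lower bounds use unrestricted real scores, so they do not conflict with these results.

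Three ingredients of the proofs are borrowed. Hiding a query's values off the sample with a one-time pad follows Hardt and Ullman (2014) and Steinke and Ullman (2015); the latter prove an $\Omega(\sqrt K)$ lower bound for statistical queries. Reducing an algorithm to order comparisons by Ramsey's theorem follows Moran, Snir and Manber (1985). Alon et al. (2019) use that idea in private learning, and Gui, Barber and Ma (2026) use it in online conformal prediction. Finally, the product in Lemma 1 comes from dominating all leave-one-out laws by a single measure, as in maximal leakage (Issa, Wagner and Kamath, 2020).

## 6 Conclusion

The cost of refitting depends on what the learner sees, on the order of the levels, and on whether failed units return. If the learner sees earlier folds, fresh folds cannot be improved for stagewise coverage. If it sees only thresholds, a shrinking window saves about half the data at a small common level over many stages, and no further saving is possible.

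The guarantees are marginal and include the calibrator's randomization. The lower bounds use adversarial learners and very widely spaced score values, so restricted score classes may need less data. The sharp constant for nonmonotone levels and the exact value in Theorem 4(b) for $1<s<K$ remain open.

## A Proofs

### A.1 Proof of Lemma 1

Condition on the learner's training data and randomness, and on the unordered set $\mathcal U$ of all $N+1$ units with their tie-breakers. The test unit is then a uniform element $z$ of $\mathcal U$. It can fail stage $k$ only if it precedes the unit selected there.

**Compare the leave-one-out runs.** A *path* is a sequence $x=(x_1,\dots,x_j)$ of distinct elements of $\mathcal U$, viewed as the first $j$ selections. It determines $t_{1:j}$ and $R_{1:j+1}$ recursively, without reference to $z$. Let $\rho_j$ be the rank of $x_j$ in $\mathcal U\setminus\{x_1,\dots,x_{j-1}\}$ at stage $j$. Distinct paths have distinct rank sequences.

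Suppose $z$ is held out and is not on the path. Given $x_{1:j-1}$, the rule selects $x_j$ with probability $\pi_j(\rho_j-1)$ if $z$ precedes $x_j$, and with probability $\pi_j(\rho_j)$ otherwise. Since $\pi_j$ is nonincreasing, this probability lies in

$$\bigl[\pi_j(\rho_j),\ \pi_j^+(\rho_j)\bigr],\qquad\pi_j^+(\rho):=\pi_j(\max\{\rho-1,1\}).\tag{4}$$

Neither endpoint depends on $z$, and $\sum_\rho\pi_j^+(\rho)=1+\pi_j(1)$.

**Bound the stages after $b$.** Fix a path $x$ of length $b$. For $z\notin x$, let $f(x,z)$ be the probability that $z$ precedes the stage-$k$ selection when the run without $z$ continues from $x$.

Fix an extension of $x$ to length $k-1$. The remaining element of rank $\rho$, when held out, precedes the next selection exactly when $r_k\ge\rho$. These probabilities sum over $\rho$ to $\mathbb E[r_k]$. Bounding the probability of each extension by the upper endpoints in (4) and summing over rank sequences gives

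$$\sum_{z\notin x}f(x,z)\le B:=\mathbb E[r_k]\prod_{j=b+1}^{k-1}(1+\pi_j(1)).$$

**Bound the first $b$ stages.** Let $Q_z$ be the law of the first $b$ selections when $z$ is held out. Let $Q(x)=\prod_{j\le b}\pi_j(\rho_j)$ be their law when the rule runs on all of $\mathcal U$. By (4), $Q_z(x)\ge\mathbf 1\{z\notin x\}Q(x)$. The difference has total mass $Q(z\in x)$. Since $f\le1$,

$$(N+1)\mathbb P(F_k)\le\sum_xQ(x)\sum_{z\notin x}f(x,z)+\sum_zQ(z\in x)\le B+b.\qquad\square$$

### A.2 Hard Instances and Proof of Lemma 2

Fix a calibrator, $\eta>0$ and an integer $M$, and write $[M]=\{1,\dots,M\}$. Identify $\mathcal Z$ with $[M]\times[0,1)^{K+1}$ by a Borel isomorphism.

**Construct the data.** Draw independent uniform variables $Y_{k,\ell}$ for $k\le K$, $\ell\le M$, and $U_i,\xi_i$ for $0\le i\le N$. Unit $i$ has *label* $\ell_i=\lceil MU_i\rceil$ and equals

$$Z_i=(\ell_i,Y_{1,\ell_i},\dots,Y_{K,\ell_i},\xi_i).$$

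Given $Y$, the units are i.i.d. Let $(\sigma_1,\dots,\sigma_K)$ be a sequence of permutations of $[M]$, possibly random, independent of these variables and of the calibrator's randomness. We call $\sigma_k(\ell)$ the *position* of label $\ell$ at stage $k$.

**Construct the learner.** Stage $k$ has its own deterministic integer values $v_1>\dots>v_M\ge1$, chosen below. It also has a set $\Gamma_k$ of *retired* labels, with $\Gamma_1=\emptyset$. Put $g(x)=x/(1-x)$ on $[0,1)$, and define

$$\kappa_{k,\ell}=\bigl(Y_{k,\ell}-g^{-1}(v_{\sigma_k(\ell)})\bigr)\bmod1,$$

$$R_k(\ell,y,\xi)=\xi+\mathbf 1\{\ell\notin\Gamma_k\}\,g\bigl((y_k-\kappa_{k,\ell})\bmod1\bigr).$$

An unretired unit in position $j$ therefore has score $v_j+\xi$, and every score law is atomless.

After seeing $t_k$, the learner computes $d_k=\#\{j:v_j>t_k\}$. It forms $\Gamma_{k+1}$ by adding to $\Gamma_k$ the labels in positions $d_k$ and $d_k+1$, where these exist. Given $(Y,\sigma)$, the learner uses only earlier thresholds, so we have defined a random instance. Let

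$$I_k=\{\sigma_k(\ell_i):1\le i\le N,\ \ell_i\notin\Gamma_k\}.$$

**Lemma 3 (Exposure).** *The values can be chosen so that the following event $\Omega$ has probability at least $1-\eta$: for every $k$, either $d_k=M$ or $I_k\cap\{d_k,d_k+1\}\ne\emptyset$.*

*Proof.* Suppose the values for earlier stages are fixed. For a candidate vector $v$ and $I\subseteq[M]$, define the measure $\mu_I^v=\mathbb P(I_k=I,\ t_k\in\cdot\,)$.

This measure depends on $v$ only through $(v_j)_{j\in I}$. Indeed, $I_k$ does not depend on $v$, and $R_k$ is determined by $\Gamma_k$ and the keys $\kappa_{k,\ell}$ with $\ell\notin\Gamma_k$. Condition on the sample, $\sigma$, the earlier stages and the calibrator's randomness. For labels outside the sample, the variables $Y_{k,\ell}$ are still independent and uniform. So are their keys, whatever $v$ is. The other keys in $R_k$ involve only the values at positions in $I_k$.

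Set $\theta=\eta/(KM2^M)$. Color each $M$-subset $v$ of the positive integers by the array

$$\Bigl(\bigl\lfloor\mu_I^v((-\infty,v_j))/\theta\bigr\rfloor\Bigr)_{I\subseteq[M],\,j\in[M]}.$$

There are finitely many colors. By Ramsey's theorem (Ramsey, 1930), some infinite set $H=\{h_1<h_2<\cdots\}$ has all its $M$-subsets of one color. Choose $v_j=h_{2(M+1-j)}$.

Suppose $1\le j<M$ and $j,j+1\notin I$. Form $v'$ from $v$ by replacing $v_j$ with $v_{j+1}$, and $v_{j+1}$ with its predecessor in $H$. Then $\mu_I^{v'}=\mu_I^v$. Comparing the colors at $(I,j)$ gives

$$\mathbb P(I_k=I,\ d_k=j)=\mu_I^v([v_{j+1},v_j))\le\theta.$$

Suppose $1\notin I$. Replacing $v_1$ with a larger $h\in H$ similarly gives $\mu_I^v([v_1,h))\le\theta$. Since $t_k$ is finite, letting $h\to\infty$ yields $\mathbb P(I_k=I,\ d_k=0)\le\theta$.

A union bound over $I$, $j\in\{0,\dots,M-1\}$ and $k$ completes the proof. $\square$

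**Record the consequences.** On $\Omega$, whenever $d_k<M$, choose a calibration index $i(k)$ whose label is unretired and has position $d_k$ or $d_k+1$. That label is then retired, so the indices $i(k)$ are distinct.

Every unit with an unretired label in a position at most $d_k$ fails stage $k$. At most $2K$ labels are ever retired. With $\gamma=(2K+1)/M$, it follows that on $\Omega$,

$$q_k+\gamma\ge\begin{cases}\sigma_k(\ell_{i(k)})/M,&d_k<M,\\1,&d_k=M.\end{cases}\tag{5}$$

Now take every $\sigma_k$ to be the identity. Put $u_k=U_{i(k)}$ if $d_k<M$, and $u_k=1$ otherwise. On $\Omega$,

$$q_k+\gamma\ge u_k,\quad\text{and the }u_k<1\text{ are distinct members of }\{U_1,\dots,U_N\}.\tag{6}$$

**Prove Lemma 2.** Let $D=\#\{i\ge1:U_i<U_0\}$, which is uniform on $\{0,\dots,N\}$. Suppose $\Omega$ holds and $\ell_0\notin\Gamma_{K+1}$. This has probability at least $1-\eta-2K/M$.

If $U_0\le u_k$, then $\ell_0\le d_k+1$. Label $d_k+1$ is retired if it exists, so $\ell_0\le d_k$ and the test unit fails stage $k$. Hence it passes only stages with $u_k<U_0$. By (6), there are at most $D$ of these. Since $\eta$ and $M$ are arbitrary, the lemma follows. $\square$

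### A.3 Proof of Theorem 1 and Remark 1

**Necessity.** Apply Lemma 2 and let $\eta\to0$. For $k\le\min\{K,N+1\}$,

$$\sum_{j\le k}\varepsilon_j\ge\mathbb E(k-D)^+=\frac{k(k+1)}{2(N+1)}.\tag{7}$$

If $N<K$, taking $k=N+1$ would contradict $\varepsilon_j\le1/2$. Thus (7) holds for all $k\le K$, which is the required bound.

**Attain block averages.** Assume (7) for all $k\le K$. The case $k=K$ gives $N\ge K$. Partition the stages into consecutive blocks. In a block $\{b+1,\dots,e\}$, draw $r_k$ uniformly from $\{1,\dots,m\}$, where $m=e-k+1$. Lemma 1 gives

$$(N+1)\mathbb P(F_k)\le b+\frac{m+1}{2}\prod_{l=m+1}^{e-b}\frac{l+1}{l}=\frac{b+1+e}{2}.$$

This is the average of the stage indices in the block. A single block proves the equal-level claim. Drawing the partition at random attains any convex combination of these block-average vectors.

**Reduce to block averages.** Put $c_k=\min\{(N+1)\varepsilon_k,\lambda\}$, with $\lambda$ chosen so that $\sum_kc_k=K(K+1)/2$. Let $G_k=\sum_{j\le k}(c_j-j)$, so that $G_0=G_K=0$. Up to the last untruncated index, $G_k\ge0$ by (7). From that index to $K$, the sequence $G_k$ is concave and nonnegative at both ends. Hence $c$ lies in the bounded polytope

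$$\{c:\ G_K=0,\ \text{and }c_k\le c_{k+1},\ G_k\ge0\text{ for }1\le k<K\}.$$

At a vertex, at least $K-1$ inequalities are tight. If $G_k=0$, then $c_k\le k$ and $c_{k+1}\ge k+1$. So the two inequalities indexed by $k$ cannot both be tight, and exactly one is tight for each $k$. A vertex is therefore constant between consecutive zeros of $G$, which makes it a block-average vector. Thus $c$ is attainable, and $c_k\le(N+1)\varepsilon_k$. $\square$

**Allow abstention.** Retire nothing when $t_k=+\infty$, and restrict the measures $\mu_I^v$ to $\mathbb R$. The proof of Lemma 3 then gives (6) at the $J$ stages with finite thresholds. For $\lambda\in[0,1]$, on $\Omega$,

$$\sum_k(q_k+\gamma)\ge\lambda J-\sum_{i=1}^N(\lambda-U_i)^+.$$

Taking expectations and letting $\eta,\gamma\to0$ gives $K\varepsilon\ge\lambda(1-\zeta)K-N\lambda^2/2$. The choice $\lambda=2\varepsilon/(1-\zeta)$ proves Remark 1. $\square$

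### A.4 Proof of Proposition 1

**Lower bound.** Let $U_{(r)}$ be the order statistics of $U_1,\dots,U_N$. By (6), $\sum_k(q_k+\gamma)^\nu\ge\sum_{r\le K}U_{(r)}^\nu$ on $\Omega$. Moreover,

$$\mathbb E U_{(r)}^\nu=\binom{r+\nu-1}{\nu}\Big/\binom{N+\nu}{\nu},\qquad\frac1m\sum_{r=1}^m\binom{r+\nu-1}{\nu}=\frac1{\nu+1}\binom{m+\nu}{\nu}.\tag{8}$$

Take expectations, use $m=K$, and let $\eta,\gamma\to0$.

**Upper bound.** The moment $\mathbb E q_k^\nu$ is the probability that $\nu$ independent test units all fail stage $k$. Condition as in A.1, now on $N+\nu$ units. The test units form a uniform $\nu$-subset.

Write $m_j=K-j+1$. Whichever subset is held out, the rule selects $x_j$ with probability at most $\mathbf 1\{\rho_j\le m_j+\nu\}/m_j$. Summing the products of these bounds over paths of length $k-1$ gives at most

$$\prod_{j<k}\frac{m_j+\nu}{m_j}=\binom{K+\nu}{\nu}\Big/\binom{m_k+\nu}{\nu}.$$

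Given a path and $r_k=r$, all test units precede the selection only if they are among the first $r+\nu-1$ remaining units. By (8), the number of such subsets averages at most $\binom{m_k+\nu}{\nu}/(\nu+1)$. Multiply the two bounds and divide by $\binom{N+\nu}{\nu}$. $\square$

### A.5 Proof of Theorem 2

**Choose fractional windows.** Put $n_k=K-k+1$ and

$$\Delta_k=\frac1{2\varepsilon_k}\Bigl(1+\frac1{4n_k(n_k+1)}\Bigr),\qquad B_k=\Delta_K+\sum_{j=k}^K\Delta_j,\qquad m_k=\frac{B_{k+1}}{\Delta_k},$$

with $B_{K+1}=\Delta_K$. The $\Delta_k$ are nondecreasing and at least one. Hence $n_k\le m_k\le B_1-k$.

Take $N=\lceil B_1\rceil-1$ and $r_k=\lceil m_kV_k\rceil$, with $V_k$ independent and uniform on $(0,1)$. This is a random-rank rule with $\pi_k(1)=1/m_k$. If $\phi$ is the fractional part of $m_k$, then

$$\mathbb E r_k=\frac{m_k+1}2+\frac{\phi(1-\phi)}{2m_k}\le\frac{m_k+1}{2}\Bigl(1+\frac1{4n_k(n_k+1)}\Bigr)=\varepsilon_kB_k.$$

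Also $\prod_{j<k}(1+1/m_j)=B_1/B_k$. Lemma 1 with $b=0$ gives $\mathbb P(F_k)\le\varepsilon_kB_1/(N+1)\le\varepsilon_k$. Finally, $\sum_n1/(n(n+1))\le1$ yields

$$N<B_1\le\frac12\sum_k\frac1{\varepsilon_k}+\frac1{8\varepsilon_K}+\frac9{16\varepsilon_K}.$$

This proves the upper bound.

**Choose random positions.** For the lower bound, let

$$f_k(x)=\frac{(2\varepsilon_k-x)^+}{2\varepsilon_k^2},\qquad w_k(j)=M\int_{(j-1)/M}^{j/M}f_k(x)\,dx.$$

Each $f_k$ is a nonincreasing probability density on $[0,1]$. Its distribution function $1-[(1-x/(2\varepsilon_k))^+]^2$ is nondecreasing in $k$. Thus $w_{k+1}$ majorizes $w_k$.

A vector majorized by another is a convex combination of the other's permutations (Rado, 1952). So there are independent random permutations $\tau_k$ with $\mathbb E\,w_{k+1}(\tau_k(j))=w_k(j)$ for all $j$. Use the construction of A.2 with $\sigma_1$ the identity and $\sigma_{k+1}=\tau_k\circ\sigma_k$.

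**Track the weight of unretired units.** With sums over calibration indices, define

$$\Phi_k=\sum_{i:\,\ell_i\notin\Gamma_k}w_k(\sigma_k(\ell_i)),\qquad\Phi_k'=\sum_{i:\,\ell_i\notin\Gamma_{k+1}}w_k(\sigma_k(\ell_i)).$$

Then $\mathbb E\Phi_1=N$ and $\Phi_k\ge\Phi_k'\ge0$. Since $\tau_k$ is independent of the sample, $\sigma_k$ and $\Gamma_{k+1}$, we have $\mathbb E\Phi_{k+1}=\mathbb E\Phi'_k$.

On $\Omega$, inequality (5) and $w_k(j)\ge f_k(j/M)$ give $\Phi_k-\Phi_k'\ge f_k(q_k+\gamma)$. This includes the case $d_k=M$, where the right side is zero. Now use $f_k\le1/\varepsilon_k$, $f_k(x)\ge(2\varepsilon_k-x)/(2\varepsilon_k^2)$ and $\mathbb Eq_k\le\varepsilon_k$ to obtain

$$N\ge\sum_k\mathbb E(\Phi_k-\Phi_k')\ge\sum_k\Bigl(\frac{\varepsilon_k-\gamma}{2\varepsilon_k^2}-\frac\eta{\varepsilon_k}\Bigr).$$

Let $\eta,\gamma\to0$. $\square$

### A.6 Proof of Theorem 3

**Lower bound.** Submitting the zero score outside $S$ turns a valid calibrator into one for the stages in $S$. It remains valid when each level is raised to $\max\{\varepsilon_j:j\in S,\ j\ge k\}$. These levels are nonincreasing, so Theorem 2 gives $N^*\ge W/2$.

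**Assign overlapping folds.** Let $\lambda_k$ be the least power of 5 with $\lambda_k\ge1/\varepsilon_k$. With $\max\emptyset=0$, define

$$T_k=\lambda_k+\max\{T_j:j<k,\ \lambda_j\le\lambda_k\},\qquad T=\max_kT_k.$$

Thus $T$ is the largest sum of a nondecreasing subsequence of $\lambda_{1:K}$. Along such a subsequence, $\varepsilon_j<5/\lambda_k$ whenever $j\ge k$, so $T\le5W$. At most $T/\lambda$ stages have $\lambda_k=\lambda$, so $K\le T\sum_{l\ge1}5^{-l}=T/4$.

Place one calibration unit in each of $2T$ slots, and keep $K$ more in reserve. This uses at most $9T/4<12W$ units. Stage $k$ uses the slots in

$$J_k=(2T_k-2\lambda_k,\ 2T_k].$$

It selects the first of their units in the stage-$k$ order, releases its score, and replaces it with the $k$-th reserve unit.

Write $j\sim k$ if $j<k$ and $J_j\cap J_k\ne\emptyset$. By the definition of $T_k$, this forces $\lambda_j>\lambda_k$. Intervals of equal length are therefore disjoint. At most two disjoint intervals longer than $J_k$ can meet $J_k$. So for each $l\ge1$, at most two stages $j\sim k$ have $\lambda_j=5^l\lambda_k$.

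**Exchange the test unit with a slot.** Let $A_k\supseteq F_k$ be the event that the test unit precedes the stage-$k$ selection. Put $A'_k=A_k\setminus\bigcup_{j\sim k}A_j$.

Suppose $A_k'$ holds and slot $h\in J_k$ holds unit $i$ at stage $k$. Exchange $Z_0$ and $Z_i$, together with their tie-breakers. Before stage $k$, unit $i$ took part only in stages $j\sim k$. In each of them, the selected unit preceded both $Z_i$ and $Z_0$. The exchange therefore leaves all earlier selections unchanged, and it makes slot $h$ the selection at stage $k$.

By exchangeability, after summing over $i$, $\mathbb P(A'_k)$ is at most the probability that slot $h$ is selected at stage $k$. Summing over $h\in J_k$ gives $\mathbb P(A'_k)\le1/(2\lambda_k)$. Induction on $k$ now yields

$$\mathbb P(A_k)\le\frac1{2\lambda_k}+2\sum_{l\ge1}\frac1{5^l\lambda_k}=\frac1{\lambda_k}\le\varepsilon_k.\qquad\square$$

### A.7 Proof of Theorem 4

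**Lower bounds.** By Lemma 2, (2) requires $a_k\le\mathbb P(D\ge k)=(1-k/(N+1))^+$. Since $a_k>0$, this is the necessity in (a).

For (b), the sum $\sum_k\mathbf 1_{L_k\cap F_k}$ is the number of failures capped at $s$. By Lemma 2, the supremum of its expectation over instances is at least

$$\mathbb E\min\{s,(K-D)^+\}=\frac{sK-s(s-1)/2}{N+1}.$$

Divide by $K$.

**Upper bounds.** Give every unit, including the test unit, an independent mark uniform on $\{0,\dots,s-1\}$. A unit is *active* at stage $k$ if its mark equals the number of earlier stages at which its score exceeded the threshold. Let $t_k$ be the maximum of zero and the scores of the active calibration units.

Condition on the learner's training data and randomness, and on the $N+1$ marked units. Run the rule on all of these units. Let $j(z)$ be the first stage of this full run at which $z$ is active and its score strictly exceeds zero and every other active score. Put $j(z)=\infty$ if there is no such stage.

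Before stage $j(z)$, the run without $z$ releases the same thresholds as the full run, and $z$ does not fail while active. At stage $j(z)$ of the run without $z$, the unit $z$ is active and fails. Its failure count then exceeds its mark, so it is never active again.

Thus a held-out unit $z$ fails while active at stage $k$ exactly when $j(z)=k$. At most one unit has this property, so the event has probability at most $1/(N+1)$. The test unit's mark is independent of its scores and of the thresholds, so the same probability equals $\mathbb P(L_k\cap F_k)/s$. This proves (b).

Taking $s=1$ and summing over the first $k$ stages gives $\mathbb P(E_k)\ge1-k/(N+1)$, which completes (a). $\square$

### A.8 Proof of Proposition 2

Use A.2 with identity permutations and $N=\sum_kN_k$. Define $I_k$ from the folds visible at stage $k$, and change the retirement rule as described below. The proof of Lemma 3 is unchanged, with "the sample" meaning the visible folds. In both parts, all labels of earlier folds are retired, so $I_k$ contains only labels from fold $k$.

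**Part (a).** After stage $k$, retire the labels of fold $k$. On $\Omega$, $q_k+(N+1)/M$ is at least the smallest $U_i$ in fold $k$, taken to be one if the fold is empty. This minimum has mean $1/(N_k+1)$. Letting $\eta\to0$ and $M\to\infty$ gives $\varepsilon_k\ge1/(N_k+1)$. Releasing the largest score in each fresh fold attains this bound.

**Part (b).** After stage $k$, retire the labels of fold $k$ and the labels $1,\dots,d_k$. Put $y_0=0$. Let $y_k$ be the smallest $U_i>y_{k-1}$ in fold $k$, or one if there is none.

Suppose $\Omega$ holds and the calibration labels are distinct. This has probability at least $1-\eta-N^2/M$. We show by induction that

$$\max_{j\le k}d_j\ge\lceil My_k\rceil-1.$$

The step is immediate if $y_{k-1}=1$. Otherwise, the induction hypothesis and distinctness imply that every unretired unit of fold $k$ has $U_i>y_{k-1}$, and hence $U_i\ge y_k$. Lemma 3 then gives the step.

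An unsampled label at most $\max_jd_j$ fails at the first stage $k$ at which $d_k$ reaches it. Letting $\eta\to0$ and $M\to\infty$ therefore gives $a_K\le\mathbb E(1-y_K)$. With $p=1-y_{k-1}$,

$$\mathbb E[1-y_k\mid y_{k-1}]=p-\frac{1-(1-p)^{N_k+1}}{N_k+1}\le p\,\frac{N_k}{N_k+1}.$$

Iterating proves the product bound. In particular, every $N_k$ is positive, and

$$\frac1{a_K}\ge\prod_k\Bigl(1+\frac1{N_k}\Bigr)\ge1+\sum_k\frac1{N_k}\ge1+\frac{K^2}{N}.\qquad\square$$
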